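\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vt}[1]{v^{[#1]}}
\newcommand{\ut}[1]{u^{[#1]}}
\newcommand{\wt}[1]{w^{[#1]}}
\newcommand{\Dt}[1]{\Delta^{[#1]}}
\newcommand{\tT}{\widetilde{\Theta}}

\title{One Estimate for Three Stages:\\ A Short Proof of Sparse Recovery by Label Noise SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Label noise can make stochastic gradient descent (SGD) generalize from initializations at which gradient descent overfits. \citet{haochen} proved this for a quadratically-parameterized model: with three successive learning rates, SGD with label noise recovers an $r$-sparse vector in $\mathbb{R}^d$ from $\widetilde{O}(r^2)$ samples, however large the initialization. We give a short and elementary proof of their theorem. One estimate on the logarithm of the iterate describes the noise in all three stages. In the first stage it shows that every coordinate shrinks. In the other two it reduces convergence to a single deterministic induction. The proof gives an explicit schedule and needs only $O(r^2\log d)$ samples, independently of the target accuracy and the initialization scale.
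\end{abstract}

\section{Introduction}

When a model has more parameters than there are training examples, the optimizer decides which of the many interpolating solutions is found. The model $f_v(x)=\sum_k v_k^2x_k$ is a standard place to study this choice. Gradient descent finds sparse solutions from a small initialization, but behaves like a kernel method from a large one \citep{vaskevicius,woodworth}. \citet{haochen} showed that randomly perturbing the labels removes the need for a small initialization. Their main theorem is global and non-asymptotic, and it concerns the discrete algorithm itself.

Its proof is long. Each of the three learning rates has its own stopped process and its own analysis, with eleven lemmas in all, supported by two special-purpose martingale inequalities. The coordinates on the support are confined by union bounds over all possible excursions, and the final accuracy is reached by bootstrapping, one decimal digit per round.

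In this paper, we prove the same theorem by dealing with the noise once. We compare the squared iterate $u$ with a sequence $w$ that accumulates only the full-batch gradients along the same trajectory. Azuma's inequality controls $\log(u_k/w_k)$ over an entire stage (Lemma~\ref{lem:noise}). At the large learning rate, $w$ hardly moves and $u/w$ collapses, so the iterate becomes small (Theorem~\ref{thm:shrink}). At the two small learning rates, $u/w$ stays close to $1$, and a deterministic induction keeps the error of $w$ below a logistic curve (Theorem~\ref{thm:converge}). This one curve covers the escape from zero, the absence of overshooting, and the final convergence. We therefore need neither excursion estimates nor bootstrapping. The only outside tools are textbook tail bounds.

\subsection{Additional Related Works}

Later analyses of label noise reach related conclusions in limiting regimes. \citet{liwangarora} obtained the better sample complexity $O(r\log d)$ for the signed version of the model, using a diffusion limit in which the learning rate tends to zero. \citet{stephanovitch} applied that framework to matrix sensing. \citet{pillaud} showed that a continuous-time model of the algorithm solves a weighted Lasso problem, without requiring large noise. These results do not supply the learning rates and iteration counts of \citet{haochen}, and the original proof is the only earlier one of that theorem that we know.

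Several of our ingredients come from earlier work. The three-stage schedule, and the use of Markov's inequality on the stopped $\ell_1$ norm in Stage~0, are due to \citet{haochen}. That noise produces a negative drift in logarithmic (mirror) coordinates underlies the continuous-time analyses of \citet{pesme} and \citet{pillaud}; \citet{even} developed a mirror descent description of discrete SGD. The update of $w$ has the exponentiated gradient form of \citet{kivinen}. Factoring out the noise to leave a pathwise problem is a classical device for stochastic differential equations \citep{doss,sussmann}.

For gradient descent from a small initialization, \citet{limazhang} and \citet{vaskevicius} showed that the signal grows much faster than the remaining components. The latter work reduces the analysis to perturbed one-dimensional recursions, and \citet{linguyen} follow this approach under an incoherence assumption like ours. Our induction is a compact version of that strategy. We do not use any result of these papers as a black box.

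\section{Setup and Main Results}

\subsection{Setup and Backgrounds}\label{sec:setup}

\noindent\textbf{Parameterization and data.}
Let $d\ge2$ and $f_v(x)=\langle v^{\odot2},x\rangle$, where $v^{\odot 2}$ has entries $v_k^2$. The ground truth $v^\star\in\{0,1\}^d$ has support $S$ of size at most $r$, where $1\le r\le d$. We observe independent inputs $x^{(1)},\dots,x^{(n)}\sim\mathcal N(0,I_d)$ and labels $y^{(i)}=f_{v^\star}(x^{(i)})$.

\medskip
\noindent\textbf{SGD with label noise.}
The algorithm starts at $\vt0=(\tau,\dots,\tau)$ with $\tau>0$. At step $t$ it draws $i_t\in[n]$ and $s_t\in\{\pm\delta\}$ uniformly and independently, and takes a gradient step of size $\eta$ on $\frac14(f_v(x^{(i_t)})-y^{(i_t)}-s_t)^2$. Put $\ut t=(\vt t)^{\odot2}$ and $\Dt t=\ut t-(v^\star)^{\odot2}$. The step is then
\begin{equation}\label{eq:update}
\vt{t+1}_k=\vt t_k\bigl(1+z^{[t]}_k\bigr),\qquad
z^{[t]}_k=\eta\bigl(s_t-\langle\Dt t,x^{(i_t)}\rangle\bigr)x^{(i_t)}_k .
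\end{equation}

\noindent\textbf{Notations.}
Let $H=\frac1n\sum_i x^{(i)}x^{(i)\top}$, and let $\E_t$ be the expectation given the data and the history up to $\vt t$. Inequalities between vectors hold entrywise. For a target error $\epsilon\in(0,1]$, all logarithmic factors are expressed through
\[
b=\sqrt{2\log(400nd)},\qquad
L=\bigl\lceil(8b)^4+16|\log\tau|+2\log(d/\epsilon)\bigr\rceil .
\]
We have not optimized constants. We use only the following properties of $L$, often without comment:
\[
L\ge10^5,\qquad \sqrt L\ge64b^2,\qquad |\log\tau|\le L/16,\qquad e^{-L}\le\epsilon^2/d^2 .
\]

\subsection{Main Results}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following holds in the setting of Section~\ref{sec:setup}. Let $n\ge Cr^2\log d$ and $\delta\ge L^3(\tau^2d^2+r)$. Run SGD with label noise in three stages:
\begin{itemize}
\item Stage 0 uses $\eta_0=1/(\sqrt L\,\delta)$ for $T_0=8L^2$ steps;
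\item Stage 1 uses $\eta_1=1/(L^3\delta^2)$ for $T_1=\lceil50L/\eta_1\rceil$ steps;
\item Stage 2 uses $\eta_2=\epsilon^2/(L^3\delta^2)$ for $T_2=\lceil50L/\eta_2\rceil$ steps.
\end{itemize}
Then, with probability at least $0.95$ over the data and the algorithm,
\[
\|\vt{T_0+T_1+T_2}-v^\star\|_\infty\le\epsilon .
\]
\end{theorem}

This contains Theorem~2.1 of \citet{haochen}. Their setting has $n\le d$ and a large initialization $\tau\ge1$, and their $\tT$ hides poly-logarithmic factors in $d$, $\tau$ and $1/\epsilon$. There $L=\tT(1)$ and $r\le\tau^2d^2$, so we allow every $\delta\ge\tT(\tau^2d^2)$. Our schedule is the one they state:
\[
\eta_0=\tT(1/\delta),\quad \eta_1=\tT(1/\delta^2),\quad \eta_2=\tT(\epsilon^2/\delta^2),\qquad
T_0=\tT(1),\quad T_1=\tT(1/\eta_1),\quad T_2=\tT(1/\eta_2).
\]
Our sample size is slightly smaller, since the original proof uses $n\ge\tT(r^2\log^2(1/\epsilon))$. Their negative result on Langevin dynamics is a separate statement, which we do not revisit.

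\section{Analysis Overview of SGD with Label Noise (Theorem~\ref{thm:main})}

We need two properties of the data, which hold together with probability at least $0.99$ (Lemma~\ref{lem:data}):
\begin{equation}\label{eq:data}
\max_{i,k}|x^{(i)}_k|\le b,\qquad \max_{j,k}|(H-I)_{jk}|\le\frac1{600r}.
\end{equation}
In the three statements of this section, the data are fixed and satisfy \eqref{eq:data}, and $\delta$ is as in Theorem~\ref{thm:main}. Each statement concerns one stage, that is, $T$ steps at a constant learning rate $\eta$ from a fixed vector $\vt0>0$, with time counted from the start of the stage.

\subsection{Warm-up: Separating the Noise from the Gradient}

By \eqref{eq:update}, one step adds $2\log(1+z_k)\approx2z_k-z_k^2$ to $\log u_k$. The linear term has mean $-2\eta(H\Delta)_k$, which is the contribution of the full-batch gradient. We collect these contributions in the sequence
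\begin{equation}\label{eq:w}
\wt0=\ut0,\qquad \wt{t+1}_k=\wt t_k\exp\bigl(-2\eta(H\Dt t)_k\bigr).
\end{equation}
Here $\Dt t$ is the error of the actual iterate, so we never have to prove that two different trajectories stay close.

What is left in $\log(u_k/w_k)$ is a martingale plus the negative drift from $-z_k^2$. That drift has order $\eta^2\delta^2$ per step as long as the label noise dominates the residuals, which it does before the stopping time
\[
\zeta=\inf\{t\ge0:\|\Dt t\|_1>\delta/b\}.
\]

\begin{lemma}\label{lem:noise}
Suppose that $\sigma=\eta\delta$ is at most $1/\sqrt L$. Then $\vt t>0$ for all $t\le\zeta$. Moreover, with probability at least $0.99$, for all $k\in[d]$ and all $t\le\min(T,\zeta)$,
\[
-5\sigma^2t-\tfrac14\sigma\sqrt{LT}\ \le\ \log\frac{\ut t_k}{\wt t_k}\ \le\ -\tfrac12\sigma^2t+\tfrac14\sigma\sqrt{LT}.
\]
\end{lemma}

The proof is in Section~\ref{ap:noise}. The effect of the noise in a stage is thus governed by the single number $\sigma^2T$, which is large in Stage~0 and small afterwards.

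\subsection{Stage 0: The Noise Shrinks Every Coordinate}

\begin{theorem}\label{thm:shrink}
Start from $\vt0=(\tau,\dots,\tau)$, with $\eta=\eta_0$ and $T=T_0$. With probability at least $0.98$, we have $\vt T>0$ and
\[
e^{-41L}\le\ut T_k\le e^{-3L}\qquad\text{for all }k\in[d].
\]
\end{theorem}

This stage is too short for the gradient to move $w$ by more than a constant factor, provided that $\|v\|_1$ stays of order $\tau d$. It does so because $\|v\|_1$ is linear on the positive orthant, so that mean-zero noise leaves its expectation unchanged. Since $\sigma^2T=8L$, Lemma~\ref{lem:noise} then gives both bounds. See Section~\ref{ap:shrink}.

\subsection{Stages 1 and 2: The Error Stays below a Logistic Curve}

The next theorem covers Stage~1 with $\alpha=1$ and Stage~2 with $\alpha=\epsilon$.

\begin{theorem}\label{thm:converge}
Let $\alpha\in[\epsilon,1]$, $\eta=\alpha^2/(L^3\delta^2)$ and $T=\lceil50L/\eta\rceil$. Suppose that $\vt0>0$ and
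\[
|\ut0_k-1|\le1-e^{-41L}\quad(k\in S),\qquad \ut0_k\le e^{-2L}\quad(k\notin S).
\]
With probability at least $0.99$, we have $\vt T>0$ and
\[
|\ut T_k-1|\le\tfrac58\alpha\quad(k\in S),\qquad \ut T_k\le e^L\ut0_k\quad(k\notin S).
\]
\end{theorem}

For intuition, note that now $u\approx w$ and $H\approx I$, so on $S$ the recursion \eqref{eq:w} resembles the logistic equation $\dot w_k=2w_k(1-w_k)$. Suppose that these coordinates all lie in $[1-m,1+m]$, where $\alpha/2\le m<1$. The two approximations perturb the factor $1-w_k$ by at most $m/2$, so both endpoints are pushed inwards at speed at least $m(1-m)$. This holds whether $m$ is close to $1$ or close to $0$, which is why one induction suffices. Outside $S$, the growth rate is too small to matter. Section~\ref{ap:converge} gives the proof, and Section~\ref{ap:main} chains the three stages.

\section{Conclusion}

The recovery theorem of \citet{haochen} follows from one estimate of the noise, a first-moment bound, and an induction. The proof also shows that Stage~1 may be skipped, because the output of Theorem~\ref{thm:shrink} already satisfies the hypothesis of Theorem~\ref{thm:converge} with $\alpha=\epsilon$. We let the length of Stage~0 depend poly-logarithmically on $1/\epsilon$, as their theorem permits. For this reason we do not need, and do not reprove, their intermediate finding that the coordinates outside the support continue to decay during Stage~1.

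\appendix

\section{Proof of the Noise Estimate (Lemma~\ref{lem:noise})}\label{ap:noise}

\begin{proof}
Fix $k$ and $t<\zeta$, and write $z=z^{[t]}_k$. Every residual satisfies $|\langle\Dt t,x^{(i)}\rangle|\le b\|\Dt t\|_1\le\delta$, so $|z|\le2\sigma b\le\frac12$. This proves positivity. Since $s_t$ is symmetric and independent of $i_t$, and $H_{kk}\in[\frac34,\frac54]$,
\begin{equation}\label{eq:moments}
\E_tz=-\eta(H\Dt t)_k,\qquad
\E_tz^2=\frac{\eta^2}n\sum_{i=1}^n\bigl(\delta^2+\langle\Dt t,x^{(i)}\rangle^2\bigr)(x^{(i)}_k)^2\in\bigl[\tfrac34\sigma^2,\tfrac52\sigma^2\bigr].
\end{equation}
Hence the increment of $\log(u_k/w_k)$ at step $t$ is $Y_t=2\log(1+z)-2\E_tz$. For $|z|\le\frac12$ we have $-z^2\le\log(1+z)-z\le-z^2/3$, and therefore
\[
-5\sigma^2\le\E_tY_t\le-\tfrac12\sigma^2 .
\]
Also $|\log(1+z)|\le2|z|\le4\sigma b$, so the martingale $M_t=\sum_{j<\min(t,\zeta)}(Y_j-\E_jY_j)$ has increments bounded by $16\sigma b$. By Azuma's inequality (Lemma~\ref{lem:azuma} with $\lambda=b$),
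\[
\max_{t\le T}|M_t|\le16\sigma b^2\sqrt T\le\tfrac14\sigma\sqrt{LT}
\]
except with probability $2e^{-b^2/2}\le0.01/d$. For $t\le\zeta$ we have $\log(\ut t_k/\wt t_k)=M_t+\sum_{j<t}\E_jY_j$, so a union bound over $k$ proves the lemma.
\end{proof}

\section{Proof of Stage 0 (Theorem~\ref{thm:shrink})}\label{ap:shrink}

\begin{proof}
Let $\theta=\inf\{t:\|\vt t\|_1>300\tau d\}$. For $t<\theta$,
\begin{equation}\label{eq:smallgrad}
\|\Dt t\|_1\le(300\tau d)^2+r\le\frac{\delta}{L^2},\qquad
\eta\|H\Dt t\|_\infty\le2\eta\|\Dt t\|_1\le\frac2{L^{5/2}}\le\frac1T .
\end{equation}
In particular $\theta\le\zeta$, so the iterates are positive up to and including time $\theta$. By \eqref{eq:moments} and \eqref{eq:smallgrad}, for $t<\theta$,
\[
\E_t\|\vt{t+1}\|_1=\sum_k\vt t_k\bigl(1-\eta(H\Dt t)_k\bigr)\le(1+1/T)\|\vt t\|_1 .
\]
Thus $\E\|\vt{\min(T,\theta)}\|_1\le(1+1/T)^T\tau d\le3\tau d$, and Markov's inequality gives $\Pr(\theta\le T)\le0.01$.

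With probability at least $0.98$, then, $\theta>T$ and the estimate of Lemma~\ref{lem:noise} holds. On this event, \eqref{eq:w} and \eqref{eq:smallgrad} give $|\log\wt T_k|\le2|\log\tau|+2\le L/4$. Since $\sigma^2T=8L$ and $\frac14\sigma\sqrt{LT}=L/\sqrt2\le3L/4$, we conclude that
\[
-40L-L\le\log\ut T_k\le-4L+L.\qedhere
\]
\end{proof}

\section{Proof of Stages 1 and 2 (Theorem~\ref{thm:converge})}\label{ap:converge}

\begin{proof}
Since $\delta\ge1$, we have $\eta\le\sigma=\eta\delta\le L^{-3}$. Also $\eta T\le51L$, so $\sigma^2T\le51\alpha^2/L^2$ and $5\sigma^2T+\frac14\sigma\sqrt{LT}\le\alpha/32$. By Lemma~\ref{lem:noise}, with probability at least $0.99$,
\begin{equation}\label{eq:close}
|\ut t_k-\wt t_k|\le\frac{\alpha}{16}\,\wt t_k\qquad\text{for all }k\text{ and all }t\le\min(T,\zeta).
\end{equation}
We work on this event. The rest of the argument is deterministic.

\medskip
\noindent\textbf{The logistic curve.} Define
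\[
p_t=\frac1{1+e^{-41L}(1+\eta)^t},\qquad m_t=\max\{p_t,\alpha/2\}<1 .
\]
Then $m_0\ge1-e^{-41L}$. Since $(1+\eta)^T\ge e^{42L}$, we have $p_T\le e^{-L}$ and so $m_T=\alpha/2$. Moreover,
\begin{equation}\label{eq:curve}
m_{t+1}\ge m_t-\eta m_t(1-m_t).
\end{equation}
This is immediate if $m_t=\alpha/2$, and otherwise follows from $p_{t+1}=p_t/(1+\eta(1-p_t))$.

\medskip
\noindent\textbf{The induction.} We claim that for $t=0,\dots,T$,
\begin{equation}\label{eq:claim}
t\le\zeta,\qquad |\wt t_k-1|\le m_t\quad(k\in S),\qquad \wt t_k\le e^{\eta t/100}\ut0_k\quad(k\notin S).
\end{equation}
This holds at $t=0$. At any $t\le T$ at which it holds, \eqref{eq:close} gives
\begin{equation}\label{eq:ubounds}
|\ut t_k-\wt t_k|\le\alpha/8\quad(k\in S),\qquad
\ut t_k\le2e^{0.51L}\ut0_k\le e^L\ut0_k\quad(k\notin S).
\end{equation}
So the claim at $t=T$ proves the theorem, with positivity following from $T\le\zeta$.

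Assume \eqref{eq:claim} for some $t<T$, and write $m=m_t$. By \eqref{eq:ubounds}, $|\Dt t_k|$ is at most $m+\alpha/8\le5m/4$ on $S$, and at most $e^{-L}\le m/d$ outside $S$. Hence $\|\Dt t\|_1\le3rm\le\delta/b$, which gives $t+1\le\zeta$. By \eqref{eq:data}, it also gives
\begin{equation}\label{eq:diag}
\|H\Dt t-\Dt t\|_\infty\le\frac{3rm}{600r}=\frac m{200}.
\end{equation}

For $k\notin S$ we have $\Dt t_k\ge0$. Thus $(H\Dt t)_k\ge-1/200$, and $\wt{t+1}_k\le e^{\eta/100}\wt t_k$ as required.

For $k\in S$, \eqref{eq:ubounds} and \eqref{eq:diag} give $(H\Dt t)_k=\wt t_k-1+\xi$ for a number $\xi$ with $|\xi|\le m/4+m/200\le m/2$. Holding $\xi$ fixed, we can write
\[
\wt{t+1}_k=F(\wt t_k),\qquad F(a)=a\,e^{-2\eta(a-1+\xi)} .
\]
The function $F$ is increasing on $[0,2]$, since $F'(a)$ has the sign of $1-2\eta a$. It is therefore enough to check the endpoints of $[1-m,1+m]$. By \eqref{eq:curve},
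\begin{align*}
F(1-m)&\ge(1-m)e^{\eta m}\ge1-m+\eta m(1-m)\ge1-m_{t+1},\\
F(1+m)&\le(1+m)e^{-\eta m}\le\frac{1+m}{1+\eta m}\le1+m-\eta m\le1+m_{t+1}.
\end{align*}
This proves \eqref{eq:claim} at time $t+1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{ap:main}

\begin{proof}
Condition on data satisfying \eqref{eq:data}. Each stage uses fresh randomness, so we may apply its theorem conditionally on the earlier stages.

By Theorem~\ref{thm:shrink}, Stage~0 ends with $v>0$ and $e^{-41L}\le u_k\le e^{-3L}$ for all $k$. Theorem~\ref{thm:converge} then applies with $\alpha=1$, and Stage~1 ends with $v>0$, with $|u_k-1|\le5/8$ on $S$, and with $u_k\le e^{-2L}$ outside $S$. It applies again with $\alpha=\epsilon$, and Stage~2 ends with $v>0$ and
\[
|v_k-1|\le|v_k^2-1|\le\epsilon\quad(k\in S),\qquad v_k\le e^{-L/2}\le\epsilon\quad(k\notin S).
\]
The failure probabilities of the data and the three stages sum to at most $0.01+0.02+0.01+0.01=0.05$.
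\end{proof}

\section{Helper Lemmas}

\begin{lemma}[Maximal Azuma--Hoeffding inequality; \citealp{hoeffding,azuma}]\label{lem:azuma}
Let $(M_t)$ be a martingale with $M_0=0$ and $|M_{t+1}-M_t|\le c$. For every $\lambda>0$,
\[
\Pr\Bigl(\max_{t\le T}|M_t|>\lambda c\sqrt T\Bigr)\le2e^{-\lambda^2/2}.
\]
\end{lemma}

\begin{lemma}\label{lem:data}
If $n\ge Cr^2\log d$ for a large enough absolute constant $C$, then \eqref{eq:data} holds with probability at least $0.99$.
\end{lemma}

\begin{proof}
By the Gaussian tail bound, the first inequality fails with probability at most $2nd\,e^{-b^2/2}=0.005$. Each entry of $H-I$ is an average of $n$ independent centered products of two standard Gaussians, and these have sub-exponential norm bounded by an absolute constant. Bernstein's inequality \citep[Lemma~2.7.7 and Corollary~2.8.3]{vershynin} gives
\[
\Pr\bigl(|(H-I)_{jk}|>\mu\bigr)\le2e^{-cn\mu^2}\qquad(0<\mu\le1)
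\]
for an absolute constant $c>0$. Take $\mu=1/(600r)$ and sum over the $d^2$ entries. The total is at most $0.005$ when $C$ is large enough.
\end{proof}

\end{document}
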